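# A recursive cutting-plane method with optimal oracle complexity for pseudomonotone stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic variational inequalities in $\mathbb R^n$ with a pseudomonotone mean operator. The almost surely convergent method of Qu, Bian and Chen reaches mean squared residual $\varsigma$ with about $\varsigma^{-3}$ oracle calls, and the best published bounds we know are of order $\varsigma^{-2}$. We determine the exact order in $\varsigma$, even when the samples are only Hölder continuous in $L^p$. A recursive cutting-plane method needs $\mathcal O(\varsigma^{-1})$ calls, with no logarithmic factor and a constant polynomial in $n$. From it we build a method whose iterates converge almost surely to the solution nearest the starting point. After $N$ calls, its last iterate has mean squared residual asymptotically at most $(2+\varepsilon)s_*^2\ln\ln N/N$. Here $\varepsilon>0$ is arbitrary and $s_*^2$ is the largest eigenvalue of the noise covariance at that solution. A lower bound shows that almost surely convergent methods cannot avoid the iterated logarithm, and that no dimension-independent constant below $2$ is possible.

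## 1 Introduction

Consider a nonempty closed convex set $X\subseteq\mathbb R^n$, a random element $\xi$ of a measurable space $\Xi$, and a jointly measurable map $T:\Xi\times X\to\mathbb R^n$ with mean $H(x):=\mathbb E[T(\xi,x)]$. The stochastic variational inequality ${\rm SVI}(X,H)$ asks for a point $x^*\in X$ with
$$\langle H(x^*),x-x^*\rangle\ge0\qquad\forall x\in X.\tag{1.1}$$
Its solution set ${\rm SOL}(X,H)$ is taken to be nonempty throughout. One evaluation of $T$ is one oracle call. By oracle complexity we mean the number of calls needed to bring the mean squared residual below a tolerance $\varsigma$.

### 1.1 Stochastic approximation

Jiang and Xu [2] applied stochastic approximation to strongly monotone problems. For pseudomonotone $H$, Iusem et al. [3, 4] combined extragradient steps with growing batches. They obtained almost sure convergence and, up to logarithms, oracle complexity $\mathcal O(\varsigma^{-2})$. The same exponent appears for the forward-backward-forward method of Boţ et al. [5] and the recent line search method of Xiao et al. [6]. It also appears under the weak Minty condition [7, 8].

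Qu, Bian and Chen [1] added Anderson acceleration to the stochastic extragradient method. They assume that $H$ is pseudomonotone and that $T(\xi,\cdot)$ is Lipschitz, with moments of order at least four. They prove almost sure convergence to a solution, a best-iterate mean squared residual of order $1/k$ after $k$ iterations, and oracle complexity $\mathcal O(n^2\varsigma^{-3})$ up to logarithms.

More is known for monotone $H$. Chen and Luo [9] reached $\varsigma^{-1}$ up to logarithms without constraints, and constrained problems are treated in [10, 11]. Lee and Kim [12] removed the logarithms for mean-square Lipschitz oracles, but they note that their iterates need not converge. These results rest on regularization or anchoring. They do not carry over to our setting, because adding a multiple of $x-x_0$ can destroy pseudomonotonicity.

### 1.2 Cutting planes and recursive estimators

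Ellipsoid methods for variational inequalities were studied by Lüthi [13] and, under the Minty condition, by Anagnostides et al. [14]. Our ellipsoid update has the form of the online Newton step [15]. Subproblems on small balls are familiar from convex optimization [16].

We estimate $H$ by the recursive estimator of SARAH and SPIDER [17, 18]. Cai et al. [19] used step-dependent batch sizes with such an estimator for monotone problems. Our choice of radius is a form of the discrepancy principle. For linear inverse problems, Harrach et al. [20] obtained almost sure convergence by inflating its threshold with an iterated logarithm. Our lower bound borrows the mixture argument of adaptive testing [21].

The extragradient analyses above use pseudomonotonicity only at a solution of (1.1). We use it on many convex subsets of $X$, by recursing on their dimension. The resulting solver tolerates operator errors proportional to the target residual. Moreover, its query path has a length bounded independently of that target. This leads to three contributions.

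1. We give a method that converges almost surely, with oracle complexity $\mathcal O(\varsigma^{-1}\ln\ln\varsigma^{-1})$ for the last iterate (Theorems 3.1 and 3.2). The leading constant can be made arbitrarily close to $2s_*^2$. The assumptions are weaker than those of [1], and the method needs no Lipschitz constant, variance or distance bound.
2. If a distance bound is known and only one output point is required, $\mathcal O(\varsigma^{-1})$ calls suffice (Theorem 3.3). This bound is nonasymptotic. Both results hold for every Hölder exponent $\alpha\in(0,1]$.
3. We prove a matching lower bound for almost surely convergent methods (Theorem 4.1).

Section 2 collects notation and tools. Section 3 presents and analyzes the algorithms. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|Z\|_p:=(\mathbb E\|Z\|^p)^{1/p}$. The closed ball with centre $c$ and radius $r$ is $B(c,r)$. For a closed convex set $K$, $\mathcal N_K(y)$ is the normal cone at $y$ and $P_K$ is the projection. For positive definite $A$, we put $\|x\|_A^2:=x^{\rm T}Ax$ and write $P_K^A$ for the projection in this norm. We abbreviate "almost surely" to a.s.

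For $x\in X$, accuracy is measured by
$${\rm res}(x):={\rm dist}\big(0,H(x)+\mathcal N_X(x)\big).$$
This dominates the residual $r_t(x):=\|P_X(x-tH(x))-x\|$ used in [1]. Indeed, $x=P_X(x+tu)$ for every $u\in\mathcal N_X(x)$, so
$$r_t(x)\le t\,{\rm res}(x)\qquad(t>0).\tag{2.1}$$
The zeros of $r_t$ are exactly the solutions of (1.1).

**Definition 2.1.** $H$ is pseudomonotone on $X$ if, for all $x,y\in X$, the inequality $\langle H(x),y-x\rangle\ge0$ implies $\langle H(y),y-x\rangle\ge0$.

**Lemma 2.1** [22, Corollary 2.2.5, Theorem 2.3.5]. *Let $H$ be continuous and pseudomonotone on $X$, and let $K\subseteq X$ be nonempty, closed and convex. Then ${\rm SOL}(K,H)$ is closed and convex, and it is nonempty if $K$ is compact. Every $x_K\in{\rm SOL}(K,H)$ satisfies*
$$\langle H(y)+u,y-x_K\rangle\ge0\qquad\forall y\in K,\ u\in\mathcal N_K(y).\tag{2.2}$$

The next lemma is the sum rule for normal cones [23, Corollary 23.8.1]. In both parts, the relative interiors of the two sets meet.

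**Lemma 2.2.** *Let $K$ be closed and convex, and let $c\in K$.*

*(i) For $a>0$, every element of $\mathcal N_{K\cap B(c,a)}(y)$ has the form $u+\lambda(y-c)/a$, where $u\in\mathcal N_K(y)$, $\lambda\ge0$, and $\lambda=0$ unless $\|y-c\|=a$.*

*(ii) Suppose $\langle e,\cdot-c\rangle$ takes both positive and negative values on $K$, and let $\Pi$ be the hyperplane on which it vanishes. Then $\dim(K\cap\Pi)<\dim K$ and $\mathcal N_{K\cap\Pi}(y)=\mathcal N_K(y)+\mathbb Re$ for $y\in K\cap\Pi$.*

We also need an array version of the upper half of the law of the iterated logarithm. Its proof is the standard one.

**Lemma 2.3.** *Let $p>2$, and let $S_k$ be positive integers with $\liminf_kS_k^{1/k}>1$. For each $k$, let $\zeta_{k,1},\dots,\zeta_{k,S_k}$ be martingale differences in $\mathbb R^n$ for a filtration $(\mathcal G_{k,l})_l$, with $\max_l\mathbb E\|\zeta_{k,l}\|^p=\mathcal O(k)$. Put*
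$$V_k:=\frac1{S_k}\sum_l\mathbb E[\zeta_{k,l}\zeta_{k,l}^{\rm T}\mid\mathcal G_{k,l-1}].$$
*If $\limsup_k\|V_k\|\le s^2$ a.s. for a constant $s\ge0$, then*
$$\limsup_k\frac{\|\sum_l\zeta_{k,l}\|}{\sqrt{2S_k\ln k}}\le s\quad\text{a.s.}$$

**Proof.** Fix a unit vector $e$, numbers $s<s_1<s_2$, and $\gamma\in(1/p,1/2)$. Put
$$Y_l:=\min\{\langle e,\zeta_{k,l}\rangle,S_k^\gamma\},\qquad\theta:=s_2s_1^{-2}\sqrt{2\ln k/S_k},\qquad c_k:=\exp(\theta S_k^\gamma).$$
Then $c_k\to1$, $\mathbb E[Y_l\mid\mathcal G_{k,l-1}]\le0$ and $Y_l^2\le\langle e,\zeta_{k,l}\rangle^2$. For $x\le\theta S_k^\gamma$ we have $\exp(x)\le1+x+c_kx^2/2$. Successive conditioning therefore gives
$$\mathbb E\exp\Big(\theta\sum_lY_l-\tfrac12c_k\theta^2S_k\,e^{\rm T}V_ke\Big)\le1.$$
By Markov's inequality,
$$\mathbb P\Big(\sum_lY_l>s_2\sqrt{2S_k\ln k},\ \|V_k\|\le s_1^2\Big)\le k^{-(2-c_k)s_2^2/s_1^2}.$$
The truncation changes some term with probability $\mathcal O(kS_k^{1-\gamma p})$. Both bounds are summable, so the Borel–Cantelli lemma bounds the upper limit in direction $e$ by $s_2$. Now let $s_2\downarrow s$, and let $e$ range over finite nets of the unit sphere with mesh tending to zero. ∎

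## 3 The stochastic cutting-plane algorithm and its convergence analysis

### 3.1 Framework of the algorithm

The method has three layers. Algorithm 1 is a deterministic solver that uses inexact values of $H$. Algorithm 2 supplies these values from samples. Algorithm 3 decides on which balls to run Algorithm 2.

Let $\alpha\in(0,1]$ be the exponent in Assumption 2 below. In the setting of [1], $\alpha=1$. Let $m$ be the least positive integer with $2^m>(4m^2/\alpha)^{4n/\alpha}$, and put
$$\kappa:=(4m^2/\alpha)^{1/\alpha},\qquad\Lambda:=5m^{2-\alpha}/\alpha.$$
For fixed $\alpha$ we have $m=\mathcal O(n\ln(2n))$. Moreover,
$$2^m>\kappa^{4n},\qquad\kappa\ge4m^2,\qquad m>8n.\tag{3.1}$$

A *candidate* for a set $K$ is a triple $(y,g,v)$ with $y\in K$ and $v\in g+\mathcal N_K(y)$. The vector $g$ is an estimate of $H(y)$. In Algorithm 1, the resolution $h>0$ is common to all calls, and every other variable is local to its call. Nonunique choices are made by fixed Borel rules.

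**Algorithm 1: ${\rm Cut}(K,c,r)$**

**Input:** a compact convex set $K\subseteq X$, a point $c\in K$, and $r>0$ with $K\subseteq B(c,r)$.

**Step 1.** If $r\le h$, go to Step 4. Otherwise begin a *phase* with $A=I$.

**Step 2.** Repeat (a)–(c) until $\lambda_{\min}(A)\ge16$, but at most $m^2$ times.

- (a) Let $e$ be a unit eigenvector for $\lambda_{\min}(A)$. If some $w\in\{e,-e\}$ satisfies $\langle w,x-c\rangle\ge0$ for all $x\in K$, take this $w$ and go to (c).
- (b) Put $a=r/\kappa$ and $K'=\{x\in K\cap B(c,a):\langle e,x-c\rangle=0\}$. Compute $(y,g,v')={\rm Cut}(K',c,a)$. Using Lemma 2.2, write
$$v'=v+\lambda(y-c)/a+\mu e,\qquad v\in g+\mathcal N_K(y).\tag{3.2}$$
Record the candidate $(y,g,v)$. Set $w=-v/\|v\|$, or $w=e$ if $v=0$.
- (c) Set $d=w/\|w\|_{A^{-1}}$, and replace $(A,c)$ by
$$A^+=A+\tfrac1mdd^{\rm T},\qquad c^+=P_K^{A^+}\big(c+\tfrac rm(A^+)^{-1}d\big).$$

**Step 3.** Replace $r$ by $r/2$ and return to Step 1.

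**Step 4.** Query an estimate $g$ of $H(c)$. Let $y$ minimize $\langle g,\cdot\rangle$ over $K\cap B(c,2r)$. By Lemma 2.2(i), there is a multiplier $\lambda$ with
$$v:=-\lambda(y-c)/(2r)\in g+\mathcal N_K(y).$$
Record $(y,g,v)$. Return the candidate recorded in this call that has the smallest $\|v\|$.

The algorithm terminates, because $\dim K'<\dim K$ in every recursive call.

**Algorithm 2: ${\rm Local}(z,R,S)$**

**Input:** $z\in X$, $R>0$ and a positive integer $S$.

**Step 1.** Put $h=R(\kappa^\alpha/S)^{1/(2\alpha)}$ and $q_0=z$. Let $g_0$ be the average of $T(\xi,z)$ over $S$ new samples.

**Step 2.** Compute $(y,g,v)={\rm Cut}(X\cap B(z,R),z,R)$. Answer its $j$-th query, made at the point $q_j$, with new samples:
$$g_j=g_{j-1}+\frac1{S_j}\sum_{l=1}^{S_j}\big(T(\xi_l^j,q_j)-T(\xi_l^j,q_{j-1})\big),\qquad S_j=\Big\lceil\frac{S\|q_j-q_{j-1}\|^\alpha}{\Lambda R^\alpha}\Big\rceil.$$
If $q_j=q_{j-1}$, take $g_j=g_{j-1}$.

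**Step 3.** Write $v=g+u+\lambda(y-z)/R$ with $u\in\mathcal N_X(y)$, as in Lemma 2.2(i). Return $(y,u,\lambda)$.

The *error* of a run of Algorithm 2 is
$$\rho:=\|H(y)+u+\lambda(y-z)/R\|.$$

For the outer layer, fix $\eta\in(0,1]$. Let $\omega_k$ be the largest power of two not exceeding $(\ln(k+2))^{1/8}$. Put $M_0=0$ and, for $k\ge1$,
$$M_k=\lceil(1+\eta)^k\rceil,\qquad\hat S_k=\lceil M_k/\omega_k^3\rceil,\qquad t_k=\sqrt{2\ln k/M_k},$$
$$I_k=\{i\in\mathbb Z:\omega_k^{-1}\le2^i\le4\omega_k\},\qquad S_{k,i}=\lceil\eta^2M_k/(1+i^2)\rceil.$$
Note that $1\le\omega_k\uparrow\infty$ and $|I_k|\le3\omega_k$.

**Algorithm 3**

**Initialization:** choose $x_0\in X$ and $\eta\in(0,1]$. For $k=1,2,\dots$, perform the following steps.

**Step 1.** Run ${\rm Local}(x_0,j/\omega_k,\hat S_k)$ for $j=1,\dots,\omega_k^2$. Let $z_k$ be the point returned for the least $j$ whose multiplier satisfies $\lambda\le1/k$. If there is none, let $z_k=x_0$.

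**Step 2.** For $M_{k-1}<l\le M_k$, put $Z_l=z_k$ and $Y_l=T(\xi_l,Z_l)$ with a new sample $\xi_l$. Compute
$$\bar Y_k=\frac1{M_k}\sum_{l\le M_k}Y_l,\qquad\hat s_k=\Big\|\frac1{M_k}\sum_{l\le M_k}(Y_l-\bar Y_k)(Y_l-\bar Y_k)^{\rm T}\Big\|^{1/2}.$$

**Step 3.** For each $i\in I_k$, compute $(y_i,u_i,\lambda_i)={\rm Local}(z_k,2^i,\hat S_k)$. Then draw new samples $\xi'_l$ and independent indices $J_l$, uniform on $\{1,\dots,M_k\}$, and put
$$\hat v_i=u_i+\bar Y_k+\frac1{S_{k,i}}\sum_{l=1}^{S_{k,i}}\big(T(\xi'_l,y_i)-T(\xi'_l,Z_{J_l})\big),$$
$$\pi_i=2^{-i}\langle\hat v_i,z_k-y_i\rangle,\qquad\tau_i=\Big(\hat s_k+\frac1{1+|i|}\Big)t_k.$$

**Step 4.** Let $i_k$ be the least $i\in I_k$ with
$$\pi_i\le\max\{\tau_i,\|\hat v_i\|/2\}.\tag{3.3}$$
If there is none, let $i_k=\max I_k$. Set $x_k=y_{i_k}$.

The analysis uses three assumptions.

**Assumption 1.** $H$ is pseudomonotone on $X$.

**Assumption 2.** There are $p>2$, $\alpha\in(0,1]$ and $L>0$ such that $\|T(\xi,x_0)\|_p<\infty$ and
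$$\|T(\xi,x)-T(\xi,y)\|_p\le L\|x-y\|^\alpha\qquad\forall x,y\in X.$$

**Assumption 3.** Each new sample is a copy of $\xi$ independent of the past. A sample may be evaluated at two points, at the cost of two calls.

**Remark 3.1.** Assumption 2 of [1] implies ours with $p=4$ and $\alpha=1$. The line search in [1] also evaluates a sample at several points. Our Assumption 2 gives $\|H(x)-H(y)\|\le L\|x-y\|^\alpha$ and makes the covariance $\Sigma(x)$ of $T(\xi,x)$ continuous. Further, $\sigma(x):=({\rm tr}\,\Sigma(x))^{1/2}$ satisfies $\sigma(x)\le\sigma(x_0)+L\|x-x_0\|^\alpha$.

By Lemma 2.1, we may define
$$x^\dagger:=P_{{\rm SOL}(X,H)}(x_0),\qquad D:=\|x_0-x^\dagger\|,\qquad s_*:=\|\Sigma(x^\dagger)\|^{1/2}.$$

### 3.2 Convergence analysis

We first bound the number of queries of Algorithm 1 and the length of its query path.

**Lemma 3.1.** *Let $q_1,\dots,q_J$ be all the query points of ${\rm Cut}(K,c,r)$, including those of recursive calls, and put $q_0=c$. Whatever answers are given,*
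$$\sum_{j=1}^J\|q_j-q_{j-1}\|^\alpha\le\Lambda r^\alpha,\qquad J\le\max\{1,(\kappa r/h)^\alpha\}.$$

**Proof.** We use induction on $\dim K$. The phases have radii $r_i=2^{-i}r>h$. Since $1-2^{-\alpha}\ge\alpha/2$, we have $\sum_ir_i^\alpha\le2r^\alpha/\alpha$. In each update, $c\in K$, $A^+\succeq A\succeq I$ and $\|d\|_{A^{-1}}=1$. Hence
$$\|c^+-c\|\le\|c^+-c\|_{A^+}\le\frac{r_i}m\|d\|_{(A^+)^{-1}}\le\frac{r_i}m.$$

Associate a closed walk with the call. It follows the successive centres, inserts the closed walk of each recursive call at the current centre, and finally returns to the initial centre. This walk visits $q_0,\dots,q_J$ in order. As $\|x-y\|^\alpha$ is a metric, it suffices to show that the length of the walk in this metric is at most $\Lambda r^\alpha$. By induction, that length is at most
$$r^\alpha+\frac{2r^\alpha}\alpha m^2\big(m^{-\alpha}+\Lambda\kappa^{-\alpha}\big)=\Big(1+\frac{2\Lambda}5+\frac\Lambda2\Big)r^\alpha\le\Lambda r^\alpha.$$

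If $r\le h$, then $J=1$. Otherwise, induction gives $J\le1+m^2\sum_i(r_i/h)^\alpha\le(\kappa r/h)^\alpha$. ∎

The next lemma is the main estimate. The factor by which errors are amplified does not depend on the number of phases.

**Lemma 3.2.** *Suppose that Assumptions 1 and 2 hold, and that every answer $g_j$ in a run of Algorithm 1 satisfies $\|g_j-H(q_j)\|\le\delta_0$. Put $\delta:=\delta_0+2Lh^\alpha$. Then the returned candidate satisfies*
$$\|g-H(y)\|\le\delta,\qquad\|v\|\le20\sqrt n\,\kappa\delta.$$

**Proof.** Every pair $(y,g)$ originates in Step 4 of some call, where $y$ is within $2h$ of the query point. So $\|g-H(y)\|\le\delta$ for every candidate.

Put $\chi:=1/(2\sqrt n)$, so that $4/\chi\le m$ by (3.1). Put also
$$\varepsilon_j:=(1+1/n)^{j/2}\,6\kappa\delta/\chi.$$
We show by induction on $j=\dim K$ that a call on $K$ returns $\|v\|\le\varepsilon_j$. This suffices, as $\varepsilon_n\le20\sqrt n\,\kappa\delta$. For $j=0$, Step 2(b) is never executed, so the argument below also covers the base case.

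Suppose that all candidates recorded in the call have $\|v\|>\varepsilon_j$. Fix $x_K\in{\rm SOL}(K,H)$. We claim that $\|x_K-c\|\le r$ at every visit to Step 1. This holds initially. Consider a phase at whose start it holds, and define
$$\Phi:=\|x_K-c\|_A^2/r^2,\qquad\ell:=\langle d,x_K-c\rangle/r.$$

*(i) Quality of one cut.* Consider a repetition of Step 2 that starts with $\Phi\le4$. We show that
$$-\frac1{2m}\le\ell\le2,\qquad\|d\|\le m\kappa.\tag{3.4}$$
The bound $\ell\le2$ is the Cauchy–Schwarz inequality. Since $\lambda_{\min}(A)<16$,
$$1/\|d\|=\|w\|_{A^{-1}}\ge|\langle w,e\rangle|/4.\tag{3.5}$$
If $w$ comes from (a), then $\ell\ge0$ and $\|d\|\le4$, which gives (3.4).

Now let $w$ come from (b). Put $b:=(y-c)/a$ and $f:=v'-v=\lambda b+\mu e$. Since $b\perp e$, and $\|b\|=1$ whenever $\lambda>0$, we have $\|f\|^2=\lambda^2+\mu^2$. By the induction hypothesis,
$$\|v+f\|^2\le\varepsilon_{j-1}^2<\tfrac n{n+1}\|v\|^2\le(1-2\chi^2)\|v\|^2.$$
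Thus $f\ne0$, and expanding the left side gives
$$2\|v\|\langle w,f\rangle\ge2\chi^2\|v\|^2+\|f\|^2\ge2\sqrt2\,\chi\|v\|\|f\|.$$
It follows that $\lambda\langle w,b\rangle+\mu\langle w,e\rangle\ge\chi(\lambda+|\mu|)>0$. Therefore
$$\langle w,b\rangle\ge\chi\qquad\text{or}\qquad|\langle w,e\rangle|\ge\chi.\tag{3.6}$$

Next, apply (2.2) with $u=v-g$. Since $\|y-x_K\|\le a+2r\le3r$, we get $\langle v,y-x_K\rangle\ge-3r\delta$. Dividing by $\|v\|>6\kappa\delta/\chi$ gives $\langle w,x_K-y\rangle\ge-\chi a/2$. Hence
$$\langle w,x_K-c\rangle\ge a\big(\langle w,b\rangle-\chi/2\big).\tag{3.7}$$

In the first case of (3.6), inequality (3.7) yields $\ell>0$ and
$$a\chi/2\le\langle w,x_K-c\rangle\le2r\|w\|_{A^{-1}}.$$
So $\|d\|\le4\kappa/\chi\le m\kappa$. In the second case, (3.5) yields $\|d\|\le4/\chi\le m$. Then (3.7) gives $\ell\ge-2a\|d\|/r\ge-2m/\kappa\ge-1/(2m)$. This proves (3.4).

*(ii) Progress in one phase.* The projection $P_K^{A^+}$ does not increase the $A^+$-distance to $x_K$. With (3.4), the new value of $\Phi$ therefore satisfies
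$$\Phi^+\le\Phi+\frac{\ell^2-2\ell}m+\frac1{m^2}\le\Phi+\frac3{m^2}.$$
The phase starts with $\Phi\le1$ and has at most $m^2$ repetitions. Hence $\Phi\le4$ throughout the phase, and (3.4) holds in every repetition.

Each update multiplies $\det A$ by $1+1/m$. After $m^2$ updates we would have
$$\det A\ge2^m\qquad\text{and}\qquad\|A\|\le1+m^3\kappa^2\le\kappa^4,$$
contrary to (3.1). So the phase ends earlier, with $\lambda_{\min}(A)\ge16$. Together with $\Phi\le4$, this gives $\|x_K-c\|\le r/2$ and proves the claim.

*(iii) The last candidate.* In Step 4 we have $\|x_K-c\|\le r\le h$, so $\|g-H(x_K)\|\le\delta$. The recorded vector $v$ is nonzero by supposition, so $\|y-c\|=2r$ and $\|v\|=\lambda$. Using $\langle H(x_K),y-x_K\rangle\ge0$, we obtain
$$-\lambda r\ge\langle v,y-x_K\rangle\ge\langle g,y-x_K\rangle\ge-3r\delta.$$
Thus $\|v\|\le3\delta\le\varepsilon_j$, a contradiction. ∎

Because the query path is short, a single maximal inequality controls all the sampling errors.

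**Lemma 3.3.** *Suppose that Assumptions 1–3 hold. Then ${\rm Local}(z,R,S)$ makes at most $5S$ oracle calls, and*
$$\|\rho\|_2\le\frac{21\sqrt n\,\kappa\,\big(2\sigma(z)+3\Lambda LR^\alpha\big)}{\sqrt S}.\tag{3.8}$$
*Moreover, for every $x^*\in{\rm SOL}(X,H)$,*
$${\rm res}(y)\le\lambda+\rho,\qquad\lambda\big(R-\|z-x^*\|\big)\le\rho\big(R+\|z-x^*\|\big).\tag{3.9}$$
*In particular, ${\rm res}(y)\le4\rho$ if $R\ge2\|z-x^*\|$.*

**Proof.** If $h\ge R$, then $J=1$. Otherwise $\kappa^\alpha<S$, and Lemma 3.1 gives $J\le\sqrt{\kappa^\alpha S}\le S$. The same lemma gives $\sum_jS_j\le S+J\le2S$. So at most $S+4S$ calls are made.

The point $q_j$ and the batch size $S_j$ are determined before the $j$-th batch is drawn. Hence $g_j-H(q_j)$, for $0\le j\le S$ and frozen after the last query, is a martingale. By orthogonality of its increments and Lemma 3.1, its terminal second moment is at most
$$\frac{\sigma(z)^2}S+\mathbb E\sum_{j:S_j>0}\frac{L^2\|q_j-q_{j-1}\|^{2\alpha}}{S_j}\le\frac{\sigma(z)^2+\Lambda^2L^2R^{2\alpha}}S.$$
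By Doob's inequality, $\delta_0:=\max_j\|g_j-H(q_j)\|$ satisfies
$$\|\delta_0\|_2\le2\big(\sigma(z)+\Lambda LR^\alpha\big)/\sqrt S.$$
Also, $2Lh^\alpha=4mLR^\alpha/\sqrt{\alpha S}\le\Lambda LR^\alpha/\sqrt S$. Lemma 3.2 applies on each sample path and gives $\rho\le\|v\|+\delta\le21\sqrt n\,\kappa\delta$. This proves (3.8).

The first inequality in (3.9) is the triangle inequality. The second is trivial if $\lambda=0$. Otherwise $\|y-z\|=R$, and (2.2) gives
$$0\le\langle H(y)+u,y-x^*\rangle\le\rho\big(R+\|z-x^*\|\big)-\lambda\big(R-\|z-x^*\|\big).\qquad∎$$

We turn to Algorithm 3. Constants in $\mathcal O(\cdot)$ may now depend on the problem, $x_0$ and $\eta$, but not on $k$. We always have $\|z_k-x_0\|\le\omega_k$, and all radii in iteration $k$ are at most $4\omega_k$. Applying (3.8) conditionally on the past, we see that each run of Algorithm 2 in iteration $k$ satisfies
$$\mathbb E[\rho^2]=\mathcal O(\omega_k^5/M_k).\tag{3.10}$$

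**Lemma 3.4.** *Suppose that Assumptions 1–3 hold. Then $z_k\to x^\dagger$ a.s. and in every $L^q$ with $q<\infty$. Furthermore, $\hat s_k\to s_*$ a.s. and in $L^2$.*

**Proof.** Let $\mathcal E_k$ be the event that all runs in Step 1 of iteration $k$ have $\rho\le k^{-2}$. By (3.10), $\mathbb P(\mathcal E_k^c)=\mathcal O(k^4\omega_k^7/M_k)$, which decays geometrically.

For all large $k$, one of the radii $j/\omega_k$ lies in $[D+1/\omega_k,D+2/\omega_k]$. On $\mathcal E_k$, (3.9) bounds its multiplier by $2\omega_k^2/k^2\le1/k$. Hence, on $\mathcal E_k$,
$$\|z_k-x_0\|\le D+2/\omega_k,\qquad r_1(z_k)\le{\rm res}(z_k)\le2/k.$$
By the Borel–Cantelli lemma, these inequalities a.s. hold for all large $k$. Since $r_1$ is continuous, every cluster point of $(z_k)$ is a solution within distance $D$ of $x_0$, and so equals $x^\dagger$. Convergence in $L^q$ follows from bounded convergence on $\mathcal E_k$ and from $(\omega_k+D)^q\,\mathbb P(\mathcal E_k^c)\to0$.

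Define $s_k^\circ$ like $\hat s_k$, but with $T(\xi_l,x^\dagger)$ in place of $Y_l$. By the law of large numbers, $(s_k^\circ)^2\to s_*^2$ a.s. and in $L^1$. Hence $s_k^\circ\to s_*$ a.s. and in $L^2$. Since $\sqrt{M_k}\,\hat s_k$ is the spectral norm of the centred data matrix,
$$|\hat s_k-s_k^\circ|^2\le\frac1{M_k}\sum_{l\le M_k}U_l,\qquad U_l:=\|Y_l-T(\xi_l,x^\dagger)\|^2.$$

Let $\bar U_l$ be the conditional mean of $U_l$ just before $\xi_l$ is drawn. Then $\bar U_l\le L^2\|Z_l-x^\dagger\|^{2\alpha}$, which tends to zero a.s. and in $L^1$. This gives the convergence of $\hat s_k$ in $L^2$. For $\nu=\min\{p/2,2\}>1$, the moments $\mathbb E[U_l^\nu]$ are bounded, so $\sum_ll^{-\nu}\,\mathbb E|U_l-\bar U_l|^\nu<\infty$. By the martingale strong law [24, Theorem 2.18], the averages of $U_l-\bar U_l$ tend to zero a.s. This gives the a.s. convergence. ∎

Let $\rho_{k,i}$ be the error of the run that produces $y_i$ in iteration $k$, and put $\Delta_{k,i}:=\|\hat v_i-H(y_i)-u_i\|$.

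**Lemma 3.5.** *Suppose that Assumptions 1–3 hold. Then*
$$\Big\|\max_{i\in I_k}(\rho_{k,i}+\Delta_{k,i})\Big\|_2=o(t_k).\tag{3.11}$$
*For each fixed $i\in\mathbb Z$,*
$$\limsup_k\frac{\Delta_{k,i}}{t_k}\le s_*+\frac{L\,2^{i\alpha}\sqrt{1+i^2}}\eta\quad\text{a.s.}\tag{3.12}$$

**Proof.** We have
$$\hat v_i-H(y_i)-u_i=\frac1{M_k}\sum_{l\le M_k}\big(Y_l-H(Z_l)\big)+\frac1{S_{k,i}}\sum_{l\le S_{k,i}}\zeta_l,\tag{3.13}$$
where
$$\zeta_l:=T(\xi'_l,y_i)-T(\xi'_l,Z_{J_l})-H(y_i)+\frac1{M_k}\sum_{j\le M_k}H(Z_j).$$
The terms of the first sum are martingale differences with conditional covariances $\Sigma(Z_l)$. Given everything that precedes their batch, the $\zeta_l$ are independent and centred, with second moment at most
$$\frac{L^2}{M_k}\sum_{j\le M_k}\|y_i-Z_j\|^{2\alpha}.\tag{3.14}$$
All the points involved lie in $B(x_0,5\omega_k)$. So the terms of both sums have $L^p$-norm $\mathcal O(\omega_k)$.

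On $I_k$ we have $1+i^2=\mathcal O(\omega_k)$, and therefore $\mathbb E[\Delta_{k,i}^2]=\mathcal O(\omega_k^3/M_k)$. Sum this bound and (3.10) over $I_k$. The square of the left side of (3.11) is then $\mathcal O(\omega_k^6/M_k)=o(t_k^2)$.

Now fix $i$. By Lemma 3.4, $M_k^{-1}\sum_{l\le M_k}\Sigma(Z_l)\to\Sigma(x^\dagger)$ a.s. Since $\|y_i-z_k\|\le2^i$, the upper limit of (3.14) is a.s. at most $L^22^{2i\alpha}$. Applying Lemma 2.3 to the two sums in (3.13) gives (3.12). ∎

We can now prove the main results.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold. Then the iterates $x_k$ of Algorithm 3 converge a.s. to $x^\dagger$, and $i_k\to-\infty$ a.s.*

**Proof.** Every sufficiently negative integer $i$ satisfies
$$L\,2^{i\alpha}\sqrt{1+i^2}/\eta<1/(1+|i|).$$
Fix such an $i$. By (3.12) and Lemma 3.4, there is $\beta\in(0,1)$ such that a.s., for all large $k$, we have $i\in I_k$ and $\Delta_{k,i}\le(1-\beta)\tau_i$.

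Suppose that (3.3) fails at $i$ for such a $k$. Then $\pi_i>\tau_i>0$ and $\|\hat v_i\|<2\pi_i$. The vector $v:=H(y_i)+u_i$ therefore has $\|v\|\le3\pi_i$. By (2.2),
$$\beta\pi_i2^i\le\langle v,z_k-y_i\rangle\le\langle v,z_k-x^\dagger\rangle\le3\pi_i\|z_k-x^\dagger\|.$$
Since $z_k\to x^\dagger$ a.s., this can happen for only finitely many $k$. Thus $i_k\le i$ eventually. As $i$ can be arbitrarily negative, $i_k\to-\infty$ a.s. Finally, $\|x_k-z_k\|\le2^{i_k}$. ∎

By Lemma 3.3, the first $k$ iterations use at most
$$N_k:=M_k+\sum_{j\le k}\Big(5(\omega_j^2+|I_j|)\hat S_j+2\sum_{i\in I_j}S_{j,i}\Big)$$
oracle calls, and this number is deterministic. Put $x^{(N)}:=x_k$ for $N_k\le N<N_{k+1}$. Then $x^{(N)}$ is available after $N$ calls, and $x^{(N)}\to x^\dagger$ a.s.

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold. Then*
$$\limsup_{N\to\infty}\frac N{\ln\ln N}\,\mathbb E\big[{\rm res}(x^{(N)})^2\big]\le(2+66\eta)\,s_*^2.$$
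*Consequently, as $\varsigma\downarrow0$, the oracle complexity of Algorithm 3 is at most*
$$\big((2+66\eta)s_*^2+o(1)\big)\,\varsigma^{-1}\ln\ln\varsigma^{-1}.$$

**Proof.** Put $E_k:=\max_{i\in I_k}(\rho_{k,i}+\Delta_{k,i})$ and $i=i_k$. The vector $\hat v_i$ is within $E_k$ of $\lambda_i2^{-i}(z_k-y_i)$. Hence
$$\pi_i\ge\lambda_i-E_k,\qquad\|\hat v_i\|\le\lambda_i+E_k.$$
If (3.3) holds at $i$, these inequalities give $\lambda_i\le\max\{\tau_i+E_k,3E_k\}$. Then (3.9) yields
$${\rm res}(x_k)\le\Big(\hat s_k+\frac1{1+|i_k|}\Big)t_k+4E_k.\tag{3.15}$$
Otherwise $2^i=4\omega_k$, which is at least $2\|z_k-x^\dagger\|$ once $\omega_k\ge D$. In that case (3.15) follows from the last statement of Lemma 3.3.

Take $L^2$-norms in (3.15). By Theorem 3.1 and bounded convergence, $1/(1+|i_k|)\to0$ in $L^2$. With Lemma 3.4 and (3.11), we obtain
$$\limsup_k\frac{M_k}{2\ln k}\,\mathbb E[{\rm res}(x_k)^2]\le s_*^2.\tag{3.16}$$

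It remains to count calls. We have $\sum_{i\in\mathbb Z}(1+i^2)^{-1}<4$ and $(\omega_j^2+|I_j|)\hat S_j=o(M_j)$. Therefore
$$N_k\le M_k+\sum_{j\le k}(8\eta^2+o(1))M_j\le(1+16\eta+o(1))M_k.$$
Since $(1+\eta)(1+16\eta)\le1+33\eta$, every $N$ with $N_k\le N<N_{k+1}$ satisfies
$$M_k\le N\le(1+33\eta+o(1))M_k.$$
In particular, $\ln\ln N/\ln k\to1$. The theorem now follows from (3.16). ∎

For a single output point, the iterated logarithm disappears.

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold, where $p=2$ is now allowed. Let $R>0$ satisfy $R\ge2D$. Then ${\rm Local}(x_0,R,S)$ uses at most $5S$ oracle calls and returns $y\in X$ with*
$$\mathbb E[{\rm res}(y)^2]\le\frac{84^2\,n\kappa^2\big(2\sigma(x_0)+3\Lambda LR^\alpha\big)^2}S.$$
*Its oracle complexity is thus $\mathcal O(\varsigma^{-1})$, with a constant polynomial in $n$ for fixed $\alpha$.*

**Proof.** Lemmas 3.1–3.3 use only second moments. Combine ${\rm res}(y)\le4\rho$ with (3.8). ∎

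By (2.1), Theorems 3.2 and 3.3 also hold for the residual $r_\gamma$ of [1], for every $\gamma\in(0,1]$.

## 4 Optimality of the convergence rate

The order $\varsigma^{-1}$ in Theorem 3.3 is optimal. Indeed, for $T(\xi,x)=x-\theta-\xi$ with Gaussian $\xi$, making the residual small amounts to estimating the mean $\theta$. This section shows that the extra factor in Theorem 3.2 is forced by almost sure convergence.

### 4.1 A family of monotone examples

Enumerate $\mathbb Q^n$ without repetition as $q_1,q_2,\dots$, and define
$$\varphi(\theta):=\sum_{j\ge1}2^{-j}\big(\|\theta-q_j\|-\|q_j\|\big),\qquad G:=(I+\partial\varphi)^{-1}.$$
The function $\varphi$ is finite and convex, so its proximal map $G$ is monotone, $1$-Lipschitz and onto. For $\theta\in\mathbb R^n$, consider
$$X=\mathbb R^n,\qquad T_\theta(\xi,x)=G(x)-\theta-\xi,\tag{4.1}$$
where $\xi$ is a standard Gaussian vector. These problems satisfy our assumptions and those of [1]. They have $s_*=1$ and ${\rm res}(x)=r_1(x)=\|G(x)-\theta\|$.

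We allow any randomized method. It may know $G$ and may reuse samples freely, but it does not know $\theta$. After $N$ calls it has seen at most $N$ samples. Its current point $x^{(N)}$ is therefore a measurable function of an independent seed and of $Y_1,\dots,Y_N$, where now $Y_l:=\theta+\xi_l$. Write $\mathbb P_\theta$ for the joint law of the seed and the $Y_l$, and put $\hat\theta_N:=G(x^{(N)})$.

Call the method *convergent* if, for every $\theta\in\mathbb Q^n$, the sequence $x^{(N)}$ converges $\mathbb P_\theta$-a.s. to a solution. Put $\vartheta:=1$ if all these limits are nonrandom, and $\vartheta:=1-1/(2n)$ otherwise.

**Lemma 4.1.** *For a convergent method and $q\in\mathbb Q^n$, there is a nonrandom unit vector $e$ such that*
$$W_h:=\min\Big\{1,\ \inf_{0<t\le h}\ \inf_N\ t^{-2}\|\hat\theta_N-q-te\|^2\Big\}$$
*satisfies $\lim_{h\downarrow0}\mathbb E_q[W_h]\ge\vartheta$.*

**Proof.** Let $q=q_j$ and write $\varphi=2^{-j}\|\cdot-q\|+\psi$. By dominated convergence, the convex function $\psi$ is differentiable at $q$. Hence its subgradients at points tending to $q$ tend to $\nabla\psi(q)$.

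Let $x^\infty$ be the limit of $x^{(N)}$ under $\mathbb P_q$. Then $\hat\theta_N\to G(x^\infty)=q$ and $x^\infty-q\in\partial\varphi(q)$. So the vector
$$V:=2^j\big(x^\infty-q-\nabla\psi(q)\big)$$
has $\|V\|\le1$. When $\hat\theta_N\ne q$, put $V_N:=(\hat\theta_N-q)/\|\hat\theta_N-q\|$. The definition of $G$ gives
$$x^{(N)}-\hat\theta_N-2^{-j}V_N\in\partial\psi(\hat\theta_N).$$
Thus $V_N\to V$ along these indices, if there are infinitely many.

Let $e$ be a unit vector and $0<t\le h$. If $\hat\theta_N=q$ or $\|\hat\theta_N-q\|\ge2h$, then $t^{-2}\|\hat\theta_N-q-te\|^2\ge1$. For every other $N$, this ratio is at least $1-\langle V_N,e\rangle_+^2$, the squared distance from $e$ to the ray $\mathbb R_+V_N$. The least such $N$ tends to infinity as $h\downarrow0$. Hence a.s.
$$\lim_{h\downarrow0}W_h\ge1-\langle V,e\rangle_+^2.$$

The average of $\langle V,e\rangle_+^2$ over the $2n$ signed coordinate vectors is at most $1/(2n)$. So one of them has $\mathbb E_q\langle V,e\rangle_+^2\le1/(2n)$. If $V$ is nonrandom, choose instead $e$ with $\langle V,e\rangle\le0$. Monotone convergence completes the proof. ∎

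### 4.2 The lower bound

**Theorem 4.1.** *For every convergent method, there is a dense $G_\delta$ set of parameters $\theta\in\mathbb R^n$ for which problem (4.1) gives*
$$\limsup_{N\to\infty}\frac N{\ln\ln N}\,\mathbb E_\theta\Big[\min_{j\le N}{\rm res}(x^{(j)})^2\Big]\ge2\vartheta.$$
*The right side is at least $2-1/n$, and it equals $2$ for methods with nonrandom limits.*

**Proof.** For $N\ge3$, define
$$f_N(\theta):=\mathbb E_\theta\min\Big\{2,\ \frac N{\ln\ln N}\min_{j\le N}\|\hat\theta_j-\theta\|^2\Big\}.$$
The integrand is bounded and continuous in $\theta$, and the law of $Y_1,\dots,Y_N$ is continuous in $\theta$ in total variation. So $f_N$ is continuous, and the sets
$$O_l:=\bigcup_{N\ge l}\{\theta:f_N(\theta)>2\vartheta-1/l\},\qquad l\ge3,$$
are open. The asserted inequality holds on $\bigcap_lO_l$. By Baire's theorem, it suffices to show that every $q\in\mathbb Q^n$ lies in the closure of every $O_l$.

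Fix $q$, take $e$ from Lemma 4.1, and fix $a\in(0,1)$. For a large integer $J$ and $J<k\le2J$, put
$$\mu:=a\sqrt{2\ln J},\qquad h_k:=\frac\mu{\sqrt{k!-(k-1)!}},\qquad\theta_k:=q+h_ke.$$
Then $h_k\le h_{J+1}$, and $h_{J+1}\to0$ as $J\to\infty$. Let $\mathbb P^k$ be obtained from $\mathbb P_q$ by changing the mean of $Y_l$ to $\theta_k$ for $(k-1)!<l\le k!$. We compare $\mathbb P^k$ with both $\mathbb P_{\theta_k}$ and $\mathbb P_q$.

On the seed and the first $k!$ observations, the Kullback–Leibler divergence between $\mathbb P^k$ and $\mathbb P_{\theta_k}$ is
$$(k-1)!\,h_k^2/2\le\mu^2/(2J).$$
By Pinsker's inequality, their total variation distance there tends to zero, uniformly in $k$.

The densities $\Gamma_k:=d\mathbb P^k/d\mathbb P_q$ depend on disjoint blocks of observations. Under $\mathbb P_q$ they are independent, and each is distributed as $\exp(\mu Z-\mu^2/2)$ with $Z$ standard normal. Choose $\nu\in(1,2]$ with $\nu a^2<1$. Then $\mathbb E_q[\Gamma_k^\nu]=J^{\nu(\nu-1)a^2}$. Independent centred variables $U_k$ satisfy $\mathbb E|\sum U_k|^\nu\le2\sum\mathbb E|U_k|^\nu$ [25]. Hence $\bar\Gamma:=J^{-1}\sum_k\Gamma_k$ obeys
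$$\mathbb E_q|\bar\Gamma-1|^\nu\le4J^{(\nu-1)(\nu a^2-1)}\to0.$$

Now put
$$F_k:=\min\Big\{1,\ h_k^{-2}\min_{j\le k!}\|\hat\theta_j-\theta_k\|^2\Big\}.$$
This variable depends only on the seed and the first $k!$ observations, and $0\le W_{h_{J+1}}\le F_k\le1$. The two comparisons and Lemma 4.1 give
$$\frac1J\sum_k\mathbb E_{\theta_k}[F_k]\ge\frac1J\sum_k\mathbb E_q[\Gamma_kF_k]-o(1)\ge\mathbb E_q[\bar\Gamma\,W_{h_{J+1}}]-o(1)\ge\vartheta-o(1).$$
Finally, $k!\,h_k^2/\ln\ln k!\to2a^2<2$ uniformly for $J<k\le2J$. Therefore
$$\liminf_{J\to\infty}\ \max_{J<k\le2J}f_{k!}(\theta_k)\ge2a^2\vartheta.$$
Given $l$, choose $a$ with $2a^2\vartheta>2\vartheta-1/l$. Then $O_l$ contains points $\theta_k$ arbitrarily close to $q$. ∎

Since the minimum is inside the expectation, the bound also covers the best-iterate criterion of [1].

## 5 Conclusions

Under Assumptions 1–3 and in each fixed dimension, pseudomonotone stochastic variational inequalities have oracle complexity of exact order $\varsigma^{-1}$ when a distance bound is given. If the iterates must converge almost surely, the exact order is $\varsigma^{-1}\ln\ln\varsigma^{-1}$. For methods with nonrandom limits, the infimum of the attainable coefficients of $s_*^2$ is $2$. For methods with random limits, we have located it only between $2-1/n$ and $2$.

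These results concern oracle calls, and we make no claim about practical speed. Algorithm 1 solves convex subproblems over intersections of $X$ with balls and hyperplanes. For $\alpha=1$, the constant in Theorem 3.3 is of order $n^7$ up to logarithms of $n$, whereas bounds of order $\varsigma^{-2}$ can be dimension-free. The constant in Theorem 3.2 has no explicit dependence on $n$, but it is asymptotic, and the lower-order terms in our proof decay very slowly.

## References

1. Qu, X., Bian, W., Chen, X.: An Anderson-accelerated stochastic extragradient method for stochastic variational inequalities. arXiv:2605.25837 (2026)
2. Jiang, H., Xu, H.: Stochastic approximation approaches to the stochastic variational inequality problem. IEEE Trans. Autom. Control 53 (2008)
3. Iusem, A., Jofré, A., Oliveira, R.I., Thompson, P.: Extragradient method with variance reduction for stochastic variational inequalities. SIAM J. Optim. 27 (2017)
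4. Iusem, A., Jofré, A., Oliveira, R.I., Thompson, P.: Variance-based extragradient methods with line search for stochastic variational inequalities. SIAM J. Optim. 29 (2019)
5. Boţ, R.I., Mertikopoulos, P., Staudigl, M., Vuong, P.T.: Minibatch forward-backward-forward methods for solving stochastic variational inequalities. Stoch. Syst. 11 (2021)
6. Xiao, Z., Shanbhag, U.V., Xie, Y.: Stochastic linesearch methods for stochastic variational inequality problems: parameter-free schemes and non-monotone variants. arXiv:2610.41065 (2026)
7. Pethick, T., Fercoq, O., Latafat, P., Patrinos, P., Cevher, V.: Solving stochastic weak Minty variational inequalities without increasing batch size. ICLR (2023)
8. Alacaoglu, A., Kim, J.-H.: Solving stochastic variational inequalities without the bounded variance assumption. arXiv:2602.05531 (2026)
9. Chen, L., Luo, L.: Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. 25 (2024)
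10. Ji, Y., Lan, G., Zhu, J.: Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188 (2026)
11. Alacaoglu, A.: How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380 (2026)
12. Lee, S., Kim, D.: Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631 (2026)
13. Lüthi, H.-J.: On the solution of variational inequalities by the ellipsoid method. Math. Oper. Res. 10 (1985)
14. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv preprint (2025)
15. Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Mach. Learn. 69 (2007)
16. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle. NeurIPS (2020)
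17. Nguyen, L.M., Liu, J., Scheinberg, K., Takáč, M.: SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML (2017)
18. Fang, C., Li, C.J., Lin, Z., Zhang, T.: SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS (2018)
19. Cai, X., Song, C., Guzmán, C., Diakonikolas, J.: Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions. NeurIPS (2022)
20. Harrach, B., Jahn, T., Potthast, R.: Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution. Numer. Math. 145 (2020)
21. Spokoiny, V.G.: Adaptive hypothesis testing using wavelets. Ann. Statist. 24 (1996)
22. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer (2003)
23. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
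24. Hall, P., Heyde, C.C.: Martingale Limit Theory and Its Application. Academic Press (1980)
25. von Bahr, B., Esseen, C.-G.: Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist. 36 (1965)
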